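# Regularized Nonconvex Mixed Variational Inequalities: Convergence and Divergence of the Auxiliary Principle Method in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Balooee proved that the implicit auxiliary principle method converges for solvable pseudomonotone regularized mixed variational inequalities on a uniformly $r$-prox-regular subset of a finite-dimensional space. We study the same method, with $r$ finite, in an arbitrary Hilbert space. When the mixed term is absent, we prove that continuity and pseudomonotonicity already imply solvability. The iterates then converge strongly if the set is approximatively compact at the points lying at distance $r$ from it. An example on a spherical cap shows that this condition cannot be omitted. For solvable mixed problems whose mixed term is convex along the set, we prove weak convergence without weak continuity of the operator or weak closedness of the set. This result covers univariate terms under the same compactness condition, and suitably continuous skew-symmetric terms when the set is $R$-prox-regular for some $R>r$. The projection of the weak limit onto the set is a solution if the starting point is within an explicit distance of the solution set. No such restriction is needed for convex sets.

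**Keywords** Regularized nonconvex mixed variational inequalities · Auxiliary principle technique · Prox-regularity · Approximative compactness · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 49J40 · 65K15

## 1 Introduction

Variational inequalities have been posed in Hilbert spaces since the work of Stampacchia [1], and the auxiliary principle technique of Glowinski et al. [2] is a standard source of methods for solving them. Its implicit form is a proximal point method. For monotone problems this method converges weakly [3], but in general not strongly [4]. For pseudomonotone problems, the usual convergence theorems require a convex feasible set and some continuity of the data in the weak topology; see [5,6]. Recently, Brito et al. [7] obtained weak convergence results for star-monotone operators, and strong convergence for strongly star-monotone ones.

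Uniformly prox-regular sets [8,9] need be neither convex nor weakly closed, so a weak limit of feasible points may be infeasible. Iterative methods on such sets were studied by Bounkhel et al. [10] under strong monotonicity, and by Noor [11]. Balooee [12] corrected the results of [11] and introduced regularized nonconvex mixed variational inequalities (RNMVI). His main theorem [12, Theorem 3.1] gives convergence of the implicit method under four assumptions: the space is finite-dimensional, the data are continuous, the operator is pseudomonotone with respect to a skew-symmetric mixed term, and a solution exists. The technique was carried over to set-valued and equilibrium problems in [13,14]. We know of no extension of that theorem to infinite dimensions.

This paper has two aims. The prox-regularity constant $r$ appearing in the problem is assumed to be finite, and the algorithm is left unchanged.

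The first aim is to treat solvable pseudomonotone RNMVI in an arbitrary Hilbert space. Theorem 3.1 is a direct extension of [12, Theorem 3.1] for real-valued mixed terms, under weak closedness and continuity assumptions that are automatic in finite dimensions. Our main result, Theorem 3.2, makes no assumption involving the weak topology. It requires a mixed term that is convex along the set, together with one of two geometric conditions. It shows that the iterates converge weakly, and that strong convergence can fail only if the norms of the operator along the iterates are summable. Under an explicit bound on the initial distance to the solution set, the projection of the weak limit is a solution.

The second aim concerns the problem without a mixed term. Here we remove the assumption that a solution exists (Theorem 4.1). We also replace finite dimensionality by approximative compactness at distance $r$, and obtain strong convergence from every starting point (Theorem 4.2). Examples 4.1 and 4.2 show that even weak convergence to a solution can fail if this compactness condition is dropped or if $r=+\infty$.

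## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a real Hilbert space and $K\subset\mathcal H$ a nonempty closed set. We write $d_K$ for the distance to $K$ and $P_K$ for the metric projection. The proximal normal cone $N_K^P(x)$ at $x\in K$ consists of the vectors $\xi$ such that $x\in P_K(x+\alpha\xi)$ for some $\alpha>0$. We use the convention $1/\infty=0$.

**Definition 2.1** [8,9] Let $R\in\,]0,+\infty]$. The set $K$ is *uniformly $R$-prox-regular* if

$$\langle \xi,v-x\rangle\le \frac{\|\xi\|}{2R}\|v-x\|^2,\qquad \forall x,v\in K,\ \xi\in N_K^P(x).\tag{1}$$

The case $R=+\infty$ is that of convex sets. Put $U_R=\{z\in\mathcal H:d_K(z)<R\}$.

**Lemma 2.1** [8,9] *If $K$ is uniformly $R$-prox-regular, then $P_K$ is a well-defined, single-valued and continuous map on $U_R$.*

The next estimate is of a standard type; compare [15,16].

**Lemma 2.2** *Let $K$ be uniformly $R$-prox-regular and let $z=\sum_i\lambda_iv_i$ be a convex combination of points of $K$. Let $a\in K$ and $V=\sum_i\lambda_i\|v_i-a\|^2$. If $z\in U_R$ or $V<2R^2$, then $z\in U_R$ and $d_K(z)\le V/(2R)$.*

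*Proof* Suppose that $z\in U_R$, and put $p=P_Kz$ and $\delta=\|z-p\|$. Since $\delta\le\|z-a\|$,

$$\sum_i\lambda_i\|v_i-p\|^2=\sum_i\lambda_i\|v_i-z\|^2+\delta^2\le V.$$

Hence (1) gives $\delta^2=\sum_i\lambda_i\langle z-p,v_i-p\rangle\le\delta V/(2R)$.

Suppose now that $V<2R^2$. By the first part, at each point of the segment $[a,z]$ the function $d_K$ is either at least $R$ or at most $V/(2R)<R$. It is continuous and vanishes at $a$, so the second possibility holds throughout. □

**Definition 2.2** The set $K$ is *approximatively compact at* $c\in\mathcal H$ if every sequence $\{x_k\}\subset K$ with $\|x_k-c\|\to d_K(c)$ has a strongly convergent subsequence. For $0<r<+\infty$, we say that $K$ has *property* $(\mathrm{AC}_r)$ if this holds at every $c$ with $d_K(c)=r$.

Approximative compactness goes back to Efimov and Stechkin [17]. Every weakly sequentially closed set has $(\mathrm{AC}_r)$, because weak convergence together with convergence of norms implies strong convergence. This covers closed convex sets and all closed sets in finite dimensions.

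If $K$ is uniformly $R$-prox-regular and $c\in U_R$, then (1) gives

$$\|v-c\|^2\ge d_K(c)^2+\Big(1-\frac{d_K(c)}{R}\Big)\|v-P_Kc\|^2,\qquad\forall v\in K.$$

Thus $K$ is approximatively compact at every point of $U_R$. In particular, it has $(\mathrm{AC}_r)$ for every $r<R$.

We shall often use the following fact, which is valid for sequences and for bounded nets:

$$x_k\rightharpoonup x,\quad\|x_k-x\|^2\to s\quad\Longrightarrow\quad\|x_k-v\|^2\to s+\|x-v\|^2,\quad\forall v\in\mathcal H.\tag{2}$$

We also use Opial's lemma [18]: a bounded sequence $\{x_k\}$ converges weakly if $\lim_k\|x_k-x\|$ exists for each of its weak cluster points $x$.

**Lemma 2.3** *Let $0<r<+\infty$, and let $\{x_k\}\subset K$ and $\{c_k\}\subset\mathcal H$ be bounded sequences such that*

$$\limsup_{k,l\to\infty}\ \min\{\|x_l-c_k\|,\|x_k-c_l\|\}\le r.\tag{3}$$

*Then $\{x_k\}$ has a strongly convergent subsequence in each of the following cases:*

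(a) *$x_k\rightharpoonup x$ and $\liminf_k\|x-c_k\|\ge r$;*

(b) *$K$ is uniformly $r$-prox-regular and has $(\mathrm{AC}_r)$, and $\liminf_kd_K(c_k)\ge r$.*

*Proof* Pass to a subsequence along which $x_k\rightharpoonup x$, $c_k\rightharpoonup c$, $\|x_k-x\|^2\to s$ and $\|c_k-c\|^2\to\sigma$. Let $l\to\infty$ and then $k\to\infty$. By (2), the squares of both terms in (3) tend to $\|x-c\|^2+s+\sigma$. Hence

$$\|x-c\|^2+s+\sigma\le r^2.$$

In case (a) we also have $\|x-c\|^2+\sigma\ge r^2$, so $s=0$.

In case (b) we have $\|v-c\|^2+\sigma\ge r^2$ for all $v\in K$. Therefore

$$\lim_k\|x_k-c\|^2=\|x-c\|^2+s\le r^2-\sigma\le d_K(c)^2.$$

It follows that $\|x_k-c\|\to d_K(c)$ and $d_K(c)\le r$. Since $K$ is approximatively compact at every such point $c$, the assertion follows. □

## 3 Formulation, Algorithm and Convergence Results

The following assumptions are in force from now on. We have $0<r<+\infty$ and $r\le R\le+\infty$, the set $K$ is uniformly $R$-prox-regular, and $T:K\to\mathcal H$ and $\varphi:K\times K\to\mathbb R$ are norm continuous. The choice $R=r$ gives the setting of [12]. For $x,y\in K$, put

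$$F(x,y)=\langle Tx,y-x\rangle+\frac{\|Tx\|}{2r}\|y-x\|^2,\qquad \psi(x,y)=\varphi(y,x)-\varphi(x,x),$$

and $G=F+\psi$. The RNMVI of [12] asks for $u\in K$ such that

$$G(u,v)\ge0,\qquad\forall v\in K.\tag{4}$$

We denote its solution set by $S$. If $Tx\ne0$, then

$$F(x,y)=\frac{\|Tx\|}{2r}\big(\|y-c(x)\|^2-r^2\big),\qquad\text{where } c(x)=x-r\frac{Tx}{\|Tx\|}.\tag{5}$$

**Algorithm 3.1** [12, Algorithm 3.1] Fix $\rho>0$ and $u_0\in K$. For $n\ge1$, choose $u_n\in K$ such that

$$\rho G(u_n,v)+\langle u_n-u_{n-1},v-u_n\rangle\ge0,\qquad\forall v\in K.\tag{6}$$

As in [12], the convergence results concern any sequence $\{u_n\}$ satisfying (6). Remark 4.1 gives a sufficient condition for the steps to exist. With $\Delta_n=\|u_n-u_{n-1}\|$, inequality (6) is equivalent to

$$\|u_n-v\|^2+\Delta_n^2\le\|u_{n-1}-v\|^2+2\rho G(u_n,v),\qquad\forall v\in K.\tag{7}$$

**Definition 3.1** The bifunction $\varphi$ is *skew-symmetric* if $\psi(x,y)+\psi(y,x)\le0$ for all $x,y\in K$. It is *univariate* if it does not depend on its second argument. The operator $T$ is *pseudomonotone with respect to* $\varphi$ if

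$$G(x,y)\ge0\ \Longrightarrow\ G(y,x)\le0,\qquad\forall x,y\in K.\tag{8}$$

In [12, Definition 3.1], the conclusion of (8) is replaced by $F(y,x)-\psi(x,y)\le0$. For skew-symmetric $\varphi$ that condition implies ours, and for univariate $\varphi$ the two coincide. From (8) we get

$$\min\{G(x,y),G(y,x)\}\le0,\qquad\forall x,y\in K.\tag{9}$$

The first proposition records the part of the argument of [12] that does not depend on the dimension.

**Proposition 3.1** *Let $T$ be pseudomonotone with respect to $\varphi$, and let $u\in S$. Then $\{\|u_n-u\|\}$ is nonincreasing, $\sum_n\Delta_n^2<\infty$, and*

$$\liminf_nG(u_n,v)\ge0,\qquad\forall v\in K.\tag{10}$$

*If $\{u_n\}$ has a strong cluster point, then it converges strongly to a point of $S$.*

*Proof* By (8), $G(u_n,u)\le0$, so (7) gives the first two assertions. Then (6) gives (10). By (10) and continuity, a strong cluster point belongs to $S$. The distance from $u_n$ to this point is then nonincreasing, and hence tends to zero. □

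**Theorem 3.1** *Let $K$ be weakly sequentially closed and let $\varphi$ be weakly sequentially continuous on $K\times K$. Suppose that $T$ is pseudomonotone with respect to $\varphi$ and that $S\neq\emptyset$. Then $\{u_n\}$ converges strongly to a point of $S$, or $Tu_n\to0$.*

*Suppose in addition that $x_k\rightharpoonup x$ and $Tx_k\to0$ imply $Tx=0$. Then $\{u_n\}$ converges weakly to some $\bar u\in S$, and the convergence is strong if $T\bar u\ne0$.*

*Proof* Suppose that $Tu_n\not\to0$. Choose a subsequence $\{x_k\}$ of $\{u_n\}$ with $\inf_k\|Tx_k\|>0$ and $x_k\rightharpoonup x\in K$, and put $c_k=c(x_k)$. Since $\psi(x_k,x_l)\to0$ as $k,l\to\infty$, relations (5) and (9) give (3). Since $\psi(x_k,x)\to0$, relations (5) and (10) give $\liminf_k\|x-c_k\|\ge r$. Lemma 2.3(a) and Proposition 3.1 now yield strong convergence to a solution.

For the second assertion, it remains to consider the case $Tu_n\to0$. Every weak cluster point $x$ then satisfies $Tx=0$ and, by (10), $\psi(x,v)\ge0$ for all $v\in K$. Thus $x\in S$. Proposition 3.1 and Opial's lemma finish the proof. □

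In finite dimensions, all the assumptions involving weak convergence hold automatically. Theorem 3.1 therefore contains [12, Theorem 3.1] for finite $r$ and real-valued $\varphi$. To dispense with these assumptions, we use a form of Jensen's inequality adapted to $K$.

**Definition 3.2** A function $f:K\to\mathbb R$ is *convex along* $K$ if

$$f(P_Kz)\le\sum_i\lambda_if(v_i)$$

for every convex combination $z=\sum_i\lambda_iv_i\in U_R$ of points of $K$.

For convex $K$ this is ordinary convexity. Constant functions are convex along any $K$. If $R$ is finite, so is the restriction of a function $f$ on $\mathcal H$ such that $f-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$, and $f$ has a subgradient of norm at most $\mu R$ at each point of $K$. This follows from the subgradient inequality at $P_Kz$ and Lemma 2.2 with $a=P_Kz$.

Our hypothesis on the mixed term is the following.

**(Φ)** The bifunction $\varphi$ is skew-symmetric, each $\varphi(\cdot,x)$ is convex along $K$, and $\varphi(\cdot,x')\to\varphi(\cdot,x)$ uniformly on bounded subsets of $K$ whenever $x'\to x$.

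For univariate $\varphi$, only the convexity requirement has to be checked. We first need a version of Minty's lemma.

**Lemma 3.1** *Assume* (Φ). *If $p\in K$ and $G(v,p)\le0$ for all $v\in K$, then $p\in S$.*

*Proof* Let $y\in K$. For small $t>0$, put $z_t=(1-t)p+ty$, $v_t=P_Kz_t$ and $V_t=(1-t)\|p-v_t\|^2+t\|y-v_t\|^2$. By Lemma 2.2, $\|z_t-v_t\|\le V_t/(2r)$. Convexity along $K$ then gives

$$(1-t)G(v_t,p)+tG(v_t,y)\ge\langle Tv_t,z_t-v_t\rangle+\frac{\|Tv_t\|}{2r}V_t\ge0.$$

Hence $G(v_t,y)\ge0$. Letting $t\downarrow0$, we obtain $G(p,y)\ge0$. □

Inequality (7) comes from testing (6) at the point $v$ itself. Testing it along the projection of the segment from $u_n$ to that point gives a sharper estimate.

**Proposition 3.2** *Assume* (Φ). *Let $u\in K$ and $D_n=\|u_n-u\|$. For each $n\ge1$ there is $\eta_n\in\mathcal H$ with $\|\eta_n\|\le r/R$ such that*

$$\langle\eta_n,v-u_n\rangle\le\frac{\|v-u_n\|^2}{2r}\quad\forall v\in K,\qquad\langle\eta_n,u-u_n\rangle\ge\frac{D_n^2}{2r}\|\eta_n\|^2,\tag{11}$$

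*and*

$$\frac\rho rD_n^2\big(\|Tu_n\|+\langle Tu_n,\eta_n\rangle\big)-2\rho G(u_n,u)\le D_{n-1}^2-D_n^2-\Big(1-\frac{D_n^2}{2R^2}\Big)\Delta_n^2.\tag{12}$$

*Proof* Write $w=u_n$, $x=u_{n-1}$ and $D=D_n$. If $D=0$, take $\eta_n=0$. Otherwise, for small $t>0$, put

$$z_t=w+t(u-w),\qquad v_t=P_Kz_t,\qquad\nu_t=(z_t-v_t)/t.$$

Then $v_t-w=t(u-w-\nu_t)$. Lemma 2.2 with $a=w$ gives $\|\nu_t\|\le D^2/(2R)$, so (1) yields

$$\langle\nu_t,v-v_t\rangle\le\frac{D^2}{4R^2}\|v-v_t\|^2,\qquad\forall v\in K.$$

Taking $v=w$ and dividing by $t$, we get $\|\nu_t\|^2\le\langle\nu_t,u-w\rangle+O(t)$. Let $t\downarrow0$ along a sequence for which $\nu_t\rightharpoonup\nu$. Then $\|\nu\|\le D^2/(2R)$ and

$$\langle\nu,v-w\rangle\le\frac{D^2}{4R^2}\|v-w\|^2\quad\forall v\in K,\qquad\|\nu\|^2\le\langle\nu,u-w\rangle.\tag{13}$$

Thus $\eta_n=2r\nu/D^2$ satisfies (11) and $\|\eta_n\|\le r/R$.

Convexity along $K$ gives $\psi(w,v_t)\le t\psi(w,u)$. Put $v=v_t$ in (6), divide by $t$ and pass to the limit. This gives

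$$\langle\rho Tw+w-x,u-w-\nu\rangle+\rho\psi(w,u)\ge0.$$

Using (13) with $v=x$, we deduce that

$$\rho G(w,u)+\langle w-x,u-w\rangle\ge\frac{\rho D^2}{2r}\big(\|Tw\|+\langle Tw,\eta_n\rangle\big)-\frac{D^2\Delta_n^2}{4R^2}.$$

Since $2\langle w-x,u-w\rangle=D_{n-1}^2-D_n^2-\Delta_n^2$, this is (12). □

**Proposition 3.3** *Assume* (Φ), *let $T$ be pseudomonotone with respect to $\varphi$, and let $S\ne\emptyset$. Suppose that one of the following conditions holds:*

(i) *$R>r$;*

(ii) *$\varphi$ is univariate and $K$ has $(\mathrm{AC}_r)$.*

*If $\{u_n\}$ has no strong cluster point, then $\sum_n\|Tu_n\|<\infty$.*

*Proof* Apply Proposition 3.2 with $u\in S$. The sequence $\{D_n\}$ is nonincreasing and has a positive limit. Both terms on the left of (12) are nonnegative, and the right side is summable by Proposition 3.1. Therefore

$$\sum_n\big(\|Tu_n\|+\langle Tu_n,\eta_n\rangle+|G(u_n,u)|\big)<\infty.\tag{14}$$

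In case (i), the assertion follows from $\|\eta_n\|\le r/R<1$.

In case (ii), suppose that $\sum_n\|Tu_n\|=\infty$. By (14), there is a subsequence $x_k=u_{n_k}$ with $\tau_k=\|Tx_k\|>0$ along which the terms of (14) are $o(\tau_k)$. We may assume that $\tau_k\to\tau\in[0,+\infty]$. Put $e_k=Tx_k/\tau_k$, $\zeta_k=\eta_{n_k}$ and $c_k=c(x_k)=x_k-re_k$. Then

$$\|e_k+\zeta_k\|^2\le2(1+\langle e_k,\zeta_k\rangle)\to0,$$

and in particular $\|\zeta_k\|\to1$. The first inequality in (11) says that $\|v-x_k-r\zeta_k\|\ge r\|\zeta_k\|$ for all $v\in K$. Hence

$$\liminf_kd_K(c_k)\ge r.\tag{15}$$

The two inequalities in (11) together give $\langle\zeta_k,u-x_k\rangle-\|u-x_k\|^2/(2r)\to0$. Thus $F(x_k,u)=o(\tau_k)$, and

$$\varphi(x_k)-\varphi(u)=F(x_k,u)-G(x_k,u)=o(\tau_k).\tag{16}$$

We claim that

$$\liminf_{k,l\to\infty}\frac{\varphi(x_l)-\varphi(u)}{\tau_k}\ge0.\tag{17}$$

If $0<\tau<\infty$, this follows from (16). If $\tau=\infty$, it holds because $\varphi(x_l)-\varphi(u)\ge-F(u,x_l)$, which is bounded below. If $\tau=0$, then $\varphi(x_k)\to\varphi(u)$ and $F(x_k,v)\to0$ for each $v\in K$. In that case (10) shows that $u$ minimizes $\varphi$ on $K$, and (17) holds again.

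By (16) and (17), $\liminf_{k,l\to\infty}\psi(x_k,x_l)/\tau_k\ge0$. Together with (5) and (9), this gives (3). In view of (15), Lemma 2.3(b) produces a strong cluster point, a contradiction. □

We can now prove the main result.

**Theorem 3.2** *Assume* (Φ), *let $T$ be pseudomonotone with respect to $\varphi$, and let $S\ne\emptyset$. Suppose that $R>r$, or that $\varphi$ is univariate and $K$ has $(\mathrm{AC}_r)$. Then every sequence generated by Algorithm 3.1 converges weakly to some $\bar u\in\mathcal H$, and one of the following holds:*

(a) *the convergence is strong and $\bar u\in S$;*

(b) *there is no strong cluster point and $\sum_n\|Tu_n\|<\infty$.*

*If moreover $d_S(u_0)<\sqrt2R$, then $\bar u\in U_R$ and $P_K\bar u\in S$, and in case* (b) *we have $T(P_K\bar u)=0$.*

*Proof* By Propositions 3.1 and 3.3, either $\{u_n\}$ converges strongly to a solution or (b) holds. We may therefore assume (b). Note that $K$ has $(\mathrm{AC}_r)$ under either hypothesis.

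*Step 1: weak convergence.* Since $Tu_m\to0$, skew-symmetry and (10) give

$$\limsup_m\psi(v,u_m)\le-\liminf_m\psi(u_m,v)\le0,\qquad\forall v\in K.\tag{18}$$

As the iterates are bounded, there is $M$ such that $F(u_n,u_m)\le M\|Tu_n\|$ for all $n,m$. By (6),

$$\langle u_{n-1}-u_n,u_m-u_n\rangle\le\rho M\|Tu_n\|+\rho\psi(u_n,u_m).$$

Let $z$ be a weak cluster point, and let $m\to\infty$ along a subsequence converging weakly to $z$. By (18), $\langle u_{n-1}-u_n,z-u_n\rangle\le\rho M\|Tu_n\|$, whence

$$\|u_n-z\|^2\le\|u_{n-1}-z\|^2+2\rho M\|Tu_n\|.$$

The last term is summable, so $\lim_n\|u_n-z\|$ exists. By Opial's lemma, $u_n\rightharpoonup\bar u$ for some $\bar u$. Moreover, $s=\lim_n\|u_n-\bar u\|^2$ exists and is positive.

*Step 2: projection of the limit.* From now on, let $u\in S$ satisfy $\|u_0-u\|^2<2R^2$. By Mazur's lemma, there are convex combinations $z_j$ of $\{u_m:m\ge j\}$ with $z_j\to\bar u$. Proposition 3.1 and Lemma 2.2 with $a=u$ give

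$$d_K(z_j)\le\frac{\|u_0-u\|^2}{2R}<R.$$

Hence $\bar u\in U_R$ and $P_Kz_j\to p:=P_K\bar u$.

For $v\in K$, convexity along $K$ gives $\psi(v,P_Kz_j)\le\sup_{m\ge j}\psi(v,u_m)$. By (18), $\psi(v,p)\le0$. Lemma 3.1, applied with the zero operator in place of $T$, yields

$$\psi(p,v)\ge0,\qquad\forall v\in K.\tag{19}$$

It remains to prove that $Tp=0$, since (19) then says that $p\in S$.

Put $\delta=\|\bar u-p\|$ and $E=\lim_n\|u_n-p\|^2=s+\delta^2$. By (2), $E\le\lim_n\|u_n-u\|^2$. By (1), $\delta^2=\lim_n\langle\bar u-p,u_n-p\rangle\le\delta E/(2R)$. Thus

$$0<E<2R^2,\qquad\delta\le\frac E{2R}.\tag{20}$$

We also have the strict inequality $\delta<E/(2r)$. Otherwise $\delta=E/(2r)>0$, and by (1) the point $c=p+r(\bar u-p)/\delta$ satisfies $d_K(c)=r$. But then $\|u_n-c\|^2\to E-2r\delta+r^2=r^2$, and $(\mathrm{AC}_r)$ contradicts (b).

*Step 3: Fejér monotonicity near $p$.* Suppose that $Tp\neq0$. By (19),

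$$\liminf_nG(p,u_n)\ge\lim_nF(p,u_n)\ge\|Tp\|\Big(\frac E{2r}-\delta\Big)>0.$$

By continuity and (Φ), $G(v,u_n)\to G(p,u_n)$ uniformly in $n$ as $v\to p$. Hence there are $\varepsilon>0$ and $N$ such that $G(v,u_n)>0$ whenever $n\ge N$, $v\in K$ and $\|v-p\|<\varepsilon$. For these $n$ and $v$, (8) gives $G(u_n,v)\le0$. By (7), the sequence $\{\|u_n-v\|\}_{n\ge N}$ is nonincreasing. Using (2), we conclude that

$$s+\|\bar u-v\|^2\le\|u_m-v\|^2\qquad\text{for } m\ge N,\ v\in K,\ \|v-p\|<\varepsilon.\tag{21}$$

*Step 4: a contradiction.* Fix $t\in\,]0,1[$ so small that $2t\|u_m-p\|<\min\{\varepsilon,R\}$ for all $m$. Then $v_m=P_K(p+t(u_m-p))$ is well defined and $\|v_m-p\|<\varepsilon$. By Lemma 2.2 with $a=p$,

$$v_m=p+t(u_m-p)-t\nu_m,\qquad\text{where }\|\nu_m\|\le\frac{\|u_m-p\|^2}{2R}.$$

Putting $v=v_m$ in (21) and expanding the square, we get

$$s\le\|u_m-\bar u\|^2+2\big\langle u_m-\bar u,\ (1-t)(\bar u-p)-t(u_m-\bar u)+t\nu_m\big\rangle.$$

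Letting $m\to\infty$ gives $s\le s-2ts+2t\sqrt s\,E/(2R)$, that is, $\sqrt s\le E/(2R)$. Together with the bound on $\delta$ in (20), this yields

$$E=s+\delta^2\le\frac{E^2}{2R^2},$$

which contradicts $0<E<2R^2$. Hence $Tp=0$. □

Step 4 plays the role of the classical fact that Fejér monotonicity with respect to a ball implies strong convergence. That fact is not available here, because $K$ may have empty interior.

Taking $R=+\infty$ in Theorem 3.2 gives the following global statement.

**Corollary 3.1** *Let $K$ be convex, assume* (Φ), *let $T$ be pseudomonotone with respect to $\varphi$, and let $S\neq\emptyset$. For every starting point, $\{u_n\}$ converges weakly to some $\bar u\in S$. The convergence is strong if $T\bar u\neq0$.*

**Corollary 3.2** *Let $R>r$, assume* (Φ), *and let $T$ be pseudomonotone with respect to $\varphi$. Suppose that $u\in S$, $Tu\ne0$ and $\|u_0-u\|<\sqrt2R$. Then $S=\{u\}$, $u_n\to u$, and*

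$$\|u_n-u\|^2\le\frac{\|u_{n-1}-u\|^2}{1+\rho\left(\frac1r-\frac1R\right)\|Tu_n\|},\qquad\forall n\ge1.$$

*In particular, the convergence is linear.*

*Proof* The constant sequence equal to $u$ satisfies (6). Apply (12) to this sequence with any $u'\in S$ as the reference point. Since $G(u,u')\le0$, we get $\|u-u'\|^2(1-r/R)\|Tu\|\le0$. Hence $S=\{u\}$. Case (b) of Theorem 3.2 would give $Tu=0$, so $u_n\to u$. The displayed estimate follows from (12), and $\|Tu_n\|\to\|Tu\|>0$. □

## 4 Nonconvex Variational Inequalities and Some Counterexamples

We now take $\varphi\equiv0$ and $R=r$, so that $G=F$, and call $T$ *pseudomonotone* if (8) holds. This is the notion of [12, Definition 3.1(a)]; it depends on $r$. In this case, (4) is equivalent to $0\in Tu+N_K^P(u)$ [12, Lemma 4.2]. The corresponding convergence result, [12, Theorem 4.4], assumes that $\dim\mathcal H<\infty$ and $S\neq\emptyset$.

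We first show that the second assumption is redundant. We use the KKM lemma: closed subsets $C_1,\dots,C_m$ of the standard simplex have a common point if each $\lambda$ in the simplex lies in some $C_i$ with $\lambda_i>0$. Transporting this lemma to a nonconvex set by a continuous map is a known device; see Horvath [19].

**Theorem 4.1** *Let $K$ be a nonempty closed uniformly $r$-prox-regular subset of a Hilbert space, with $r<+\infty$. Let $\varphi\equiv0$ and let $T$ be continuous and pseudomonotone. Then $S\ne\emptyset$.*

*Proof* Suppose that $S=\emptyset$. Then, for every $x\in K$, we have $Tx\ne0$ and, by (5), $d_K(c(x))<r$. Put

$$K(x)=\{y\in K:\|y-c(x)\|\le r\}=\{y\in K:F(x,y)\le0\}.$$

We begin with an observation. Let $z\in U_r$, $\delta=d_K(z)$, $c\in\mathcal H$ and $s\ge0$. Then

$$2r\delta\le s+\delta^2,\quad\|z-c\|^2+s\le r^2\quad\Longrightarrow\quad\|P_Kz-c\|\le\delta+\|z-c\|\le r,\tag{22}$$

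because $(r-\delta)^2\ge r^2-s\ge\|z-c\|^2$. The last inequality in (22) is strict if $\|z-c\|^2+s<r^2$.

Let $z=\sum_i\lambda_iv_i\in U_r$ be a convex combination of points of $K$, and put $s=\sum_i\lambda_i\|v_i-z\|^2$. The first premise of (22) holds by Lemma 2.2 with $a=P_Kz$, and $\|z-c\|^2+s=\sum_i\lambda_i\|v_i-c\|^2$. Consequently, an open ball of radius $r$ that contains all the $v_i$ also contains $P_Kz$.

If $z\in U_r\cap\operatorname{conv}K(x)$, then (22) gives $d_K(z)\le r-\|z-c(x)\|$. Since also $d_K(z)\le d_K(c(x))+\|z-c(x)\|$, we obtain

$$d_K(z)\le\tfrac12\big(r+d_K(c(x))\big)<r.$$

The set $\operatorname{conv}K(x)$ is connected and contains $x$, so this bound holds on all of it. Thus $\overline{\operatorname{conv}}\,K(x)\subset U_r$. By (9), any two points $x,y\in K$ lie together in $K(x)$ or in $K(y)$. Therefore $K$ is bounded, and every segment with endpoints in $K$ lies in $U_r$.

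Let $A=\{v_1,\dots,v_m\}\subset K$. Define maps $\sigma_k$ from the standard simplex of $\mathbb R^k$ into $K$ by $\sigma_1=v_1$ and

$$\sigma_k(\lambda)=P_K\Big((1-\lambda_k)\,\sigma_{k-1}\Big(\frac{(\lambda_1,\dots,\lambda_{k-1})}{1-\lambda_k}\Big)+\lambda_kv_k\Big),$$

with $\sigma_k(\lambda)=v_k$ if $\lambda_k=1$. These maps are continuous, by Lemma 2.1 and the boundedness of $K$. By induction, $y=\sigma_m(\lambda)$ lies in every open ball of radius $r$ that contains $\{v_i:\lambda_i>0\}$. Since $\|y-c(y)\|=r$, there is $i$ with $\lambda_i>0$ and $\|v_i-c(y)\|\ge r$, that is, $F(y,v_i)\ge0$.

The KKM lemma, applied to $C_i=\{\lambda:F(\sigma_m(\lambda),v_i)\ge0\}$, gives $y_A\in K$ with $F(y_A,v)\ge0$ for all $v\in A$. By pseudomonotonicity, $y_A\in K(v)$ for all $v\in A$.

Order the finite sets $A$ by inclusion. Along a subnet, $y_A\rightharpoonup z$ and $\|y_A-z\|^2\to s$. For every $v\in K$ we then have $z\in\overline{\operatorname{conv}}\,K(v)\subset U_r$ and, by (2), $\|z-c(v)\|^2+s\le r^2$. With $p=P_Kz$ and $\delta=\|z-p\|$, (1) gives

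$$\delta^2=\lim\langle z-p,y_A-p\rangle\le\frac{\delta(s+\delta^2)}{2r}.$$

Now (22) shows that $F(v,p)\le0$ for all $v\in K$. By Lemma 3.1, $p\in S$, a contradiction. □

**Theorem 4.2** *Under the assumptions of Theorem 4.1, suppose that $K$ has $(\mathrm{AC}_r)$. Then, for every $\rho>0$ and $u_0\in K$, every sequence generated by Algorithm 3.1 converges strongly to a solution. This applies, in particular, if $K$ is weakly sequentially closed, or uniformly $R$-prox-regular for some $R>r$.*

*Proof* By Theorem 4.1, $S\ne\emptyset$. Suppose that $\{u_n\}$ has no strong cluster point. Then $\sum_n\|Tu_n\|<\infty$ by Proposition 3.3(ii). Taking $v=u_{n-1}$ in (6), we get

$$\Delta_n^2\le\rho\|Tu_n\|\Big(\Delta_n+\frac{\Delta_n^2}{2r}\Big).$$

Since $\{\Delta_n\}$ is bounded, it follows that $\sum_n\Delta_n<\infty$. Thus $\{u_n\}$ is a Cauchy sequence, a contradiction. Proposition 3.1 completes the proof. □

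*Remark 4.1* Let $T_0$ be continuous and $\mu$-strongly monotone, with $\|T_0\|\le\mu r$ on $K$. The associated bifunction satisfies $F(x,y)+F(y,x)\le0$. Hence $T=\lambda T_0$ is pseudomonotone for every continuous $\lambda:K\to\,]0,+\infty[$. Such operators need not be monotone, Lipschitz or weakly continuous.

Concerning the existence of the steps, suppose that $T$ is $L$-Lipschitz, $\|T\|\le M$ on $K$, and $\rho(L+M/r)<1$. By (1), $P_K$ is Lipschitz with constant $(1-\rho M/r)^{-1}$ on $\{d_K\le\rho M\}$. Thus $w\mapsto P_K(u_{n-1}-\rho Tw)$ is a contraction of $K$. At its fixed point $u_n$, the vector $u_{n-1}-\rho Tu_n-u_n$ is a proximal normal of norm at most $\rho\|Tu_n\|$. So (1) gives (6).

The next example shows that $(\mathrm{AC}_r)$ cannot be omitted from Theorem 4.2. It also shows that [12, Theorem 3.1] becomes false, even for weak convergence, if finite dimensionality is simply deleted. Two ingredients are borrowed. The Gaussian curve was used for firmly nonexpansive iterations by Bauschke and Tung [20]. The idea of constructing an orbit first and then extending the map goes back to Genel and Lindenstrauss [21].

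*Example 4.1* Let $\mathcal H_0=L^2(\mathbb R)$, $\mathcal H=\mathcal H_0\times\mathbb R$, $r=\rho=1$ and

$$K=\{x=(y,z)\in\mathcal H:\|x\|=1,\ z\ge2/3\}.$$

We construct a bounded, continuous and pseudomonotone operator $T$, and a sequence generated by Algorithm 3.1 whose weak limit is not in $K$.

*The set.* Let $x,v\in K$ and $\xi\in N_K^P(x)$. The curve $(x+tv)/\|x+tv\|$, $t\ge0$, lies in $K$. Its derivative at $t=0$ is $v-\langle v,x\rangle x$, so $\langle\xi,v-\langle v,x\rangle x\rangle\le0$. Hence

$$\langle\xi,v-x\rangle\le\langle\xi,x\rangle(\langle v,x\rangle-1)\le\tfrac12\|\xi\|\|v-x\|^2.$$

Thus $K$ is uniformly $1$-prox-regular. It is not approximatively compact at the origin.

*The sequence.* Let $e(t)\in\mathcal H_0$ be the normalization of the function $\omega\mapsto\exp(-2(\omega-t)^2)$. Then $\langle e(t),e(t')\rangle=\exp(-(t-t')^2)$, and $e(t)\rightharpoonup0$ as $t\to\infty$. For $k\ge0$, put

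$$\theta_k=\frac\pi6+\frac1{10(k+1)},\qquad\alpha_k=\sin\theta_k,\qquad z_k=\cos\theta_k.$$

For $k\ge1$, put $\gamma_k=\theta_{k-1}-\theta_k=1/(10k(k+1))$ and define $h_k>0$ by

$$\alpha_{k-1}\alpha_k\big(1-\exp(-h_k^2)\big)=\tfrac12(z_k-z_{k-1})-(1-\cos\gamma_k).\tag{23}$$

The right side lies in $[\gamma_k/5,\gamma_k/2]$, and $\alpha_{k-1}\alpha_k\in[1/4,1]$. Thus $h_k$ is well defined and $h_k^2\ge\gamma_k/5$. Consequently, $t_k=h_1+\dots+h_k\to\infty$. With $t_0=0$, put

$$y_k=\alpha_ke(t_k),\qquad x_k=(y_k,z_k)\in K.$$

Then $x_k\rightharpoonup(0,\sqrt3/2)\notin K$. In particular, $\{x_k\}$ has no strong cluster point, so the set $X=\{x_k:k\ge1\}$ is closed.

*A monotone map.* For $x=(y,z)\in K$, put $q(x)=y/(z-\frac12)$. For $k\ge1$, put $q_k=q(x_k)$ and $g_k=y_{k-1}-y_k$. Both vectors have norm at most $2$. Relation (23) says that $\langle x_{k-1},x_k\rangle=1-\frac12(z_k-z_{k-1})$, which gives

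$$\langle g_k,y_k\rangle=(z_k-z_{k-1})(z_k-\tfrac12)>0,\qquad\langle g_k,q_k\rangle=z_k-z_{k-1}.\tag{24}$$

For $m>k$ and $\tau=t_m-t_k>0$, we have

$$\langle g_k,y_m\rangle=\alpha_m\exp(-\tau^2)\big(\alpha_{k-1}\exp(-h_k^2-2\tau h_k)-\alpha_k\big)\le\alpha_k\big(\alpha_{k-1}\exp(-h_k^2)-\alpha_k\big)=\langle g_k,y_k\rangle.$$

Hence $\langle g_k,q_m\rangle\le\langle g_k,y_k\rangle/(z_{k+1}-\frac12)<\langle g_k,q_k\rangle$. So there is $\beta_k>0$ such that $\langle g_k,q_k\rangle\ge\beta_k$ and $\langle g_k,q_k-q_m\rangle\ge\beta_k$ for all $m>k$.

Choose a decreasing positive sequence $\{\varepsilon_k\}$ with $\varepsilon_k\le\beta_k/32$ and $\varepsilon_{k+1}\le\varepsilon_k\beta_k/16$. For $m>k$,

$$\langle\varepsilon_kg_k-\varepsilon_mg_m,q_k-q_m\rangle\ge\varepsilon_k\beta_k-8\varepsilon_m\ge16\varepsilon_k^2\ge\|\varepsilon_kg_k-\varepsilon_mg_m\|^2.$$

Likewise, $\langle\varepsilon_kg_k,q_k\rangle\ge\|\varepsilon_kg_k\|^2$. Thus the map defined by $B0=0$ and $Bq_k=\varepsilon_kg_k$ satisfies

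$$\langle Bq-Bq',q-q'\rangle\ge\|Bq-Bq'\|^2\tag{25}$$

on its domain. Equivalently, $2B-I$ is nonexpansive. By the Kirszbraun–Valentine theorem [22], a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Therefore $B$ extends to $\mathcal H_0$ with (25) preserved.

*The operator.* For $x\in K$, put $W(x)=(Bq(x),-\langle Bq(x),q(x)\rangle)$. Since $x=(0,\frac12)+(z-\frac12)(q(x),1)$, we have, for $x'=(y',z')\in K$,

$$\langle W(x),x'-x\rangle=(z'-\tfrac12)\langle Bq(x),q(x')-q(x)\rangle,\qquad\langle W(x),x\rangle=-\tfrac12\langle Bq(x),q(x)\rangle.\tag{26}$$

The set $Z=\{x\in K:W(x)=0\}$ is closed and contains $(0,1)$. By (25) and (26), $\langle W(x),x\rangle<0$ outside $Z$. By (24), $W(x_k)=\varepsilon_k(x_{k-1}-x_k)\ne0$, so $Z\cap X=\emptyset$. Put $\chi=d_Z/(d_Z+d_X)$ and define

$$Tx=\chi(x)\Big(x-2\frac{\langle W(x),x\rangle}{\|W(x)\|^2}W(x)\Big)\quad\text{for }x\notin Z,\qquad Tx=0\quad\text{for }x\in Z.$$

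The vector in parentheses is a reflection of $x$. Hence $\|Tx\|=\chi(x)\le1$, and $T$ is continuous on $K$.

On the unit sphere, $\frac12\|x'-x\|^2=-\langle x,x'-x\rangle$. Therefore

$$F(x,x')=\langle Tx-\chi(x)x,x'-x\rangle.$$

For $x\notin Z$ this is a positive multiple of $\langle W(x),x'-x\rangle$, and for $x\in Z$ both quantities vanish. By (26) and the monotonicity of $B$, the operator $T$ is pseudomonotone. The point $(0,1)$ is a solution.

Finally, the reflection in the hyperplane orthogonal to $x_{k-1}-x_k$ exchanges these two unit vectors. Thus $Tx_k=x_{k-1}$, and

$$F(x_k,v)=\langle x_{k-1}-x_k,v-x_k\rangle,\qquad\forall v\in K,\ k\ge1.$$

So $u_k=x_k$ satisfies (6), with equality, and its weak limit is not feasible.

*Remark 4.2* Convexity along $K$ cannot be omitted from Theorem 3.2 either. Keep $K$ and $T$ from Example 4.1, and take $0<r<R=1$ and

$$\varphi(v,x)=-\tfrac12\big(\tfrac1r-1\big)\|Tx\|\|v-x\|^2.$$

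This leaves $G$ unchanged, and all the other hypotheses of Theorem 3.2 hold. Yet $\{x_k\}$ does not converge strongly, and $\|Tx_k\|=1$ for all $k\ge1$.

The last example shows that Theorem 4.2 and Corollary 3.1 fail for $r=+\infty$, that is, for classical pseudomonotone variational inequalities.

*Example 4.2* Let $K=\mathcal H=\mathbb C\times L^2([1,2];\mathbb C)$, regarded as a real Hilbert space, and let $r=+\infty$ and $\rho=1$. The operator $J(\zeta,f)=(i\zeta,\ \omega\mapsto i\omega f(\omega))$ is bounded, injective and skew-adjoint. Put

$$p_n(\omega)=\prod_{k=1}^n\Big(1+\frac{i\omega}k\Big)^{-1},\qquad u_n=(p_n(1),p_n).$$

Then $u_n+\frac1nJu_n=u_{n-1}$.

With $H_n=\sum_{k=1}^n1/k$, the functions $p_n(\omega)\exp(i\omega H_n)$ converge uniformly on $[1,2]$ to a function without zeros, because their factors are nonzero and equal to $1+O(k^{-2})$. By the Riemann–Lebesgue lemma, $p_n\rightharpoonup0$, while $\inf_n\|p_n\|>0$. Thus the distinct points $u_n$ form a closed discrete set. The cluster points of $\{p_n(1)\}$ form a circle of positive radius centered at $0$.

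By Tietze's theorem, there is a continuous $\lambda:\mathcal H\to\,]0,+\infty[$ with $\lambda(u_n)=1/n$ for $n\ge1$. The operator $T=\lambda J$ is continuous and pseudomonotone, and $S=\{0\}$. The sequence $\{u_n\}$ satisfies (6), but none of its weak cluster points is a solution.

## 5 Conclusions

For finite $r$, the implicit auxiliary principle method of [12] can be analyzed in any Hilbert space without modification. When the mixed term is absent, a continuous pseudomonotone problem is always solvable, and the method converges strongly whenever $K$ has $(\mathrm{AC}_r)$. Without this property, the weak limit can be infeasible. For mixed problems satisfying the hypotheses of Theorem 3.2, the iterates converge weakly, and the projection of their limit is a solution when $d_S(u_0)<\sqrt2R$.

Two questions remain open. We do not know to what extent the bound $\sqrt2R$ can be relaxed for nonconvex $K$. We also do not know whether $(\mathrm{AC}_r)$ suffices in Theorem 3.2 when $R=r$ and $\varphi$ depends on both arguments.
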